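# On the Effect of the Bootstrap on Regression Trees and Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit law of bagged CART trees and of random forests is derived for Efron's bootstrap, in any dimension and for any fixed depth. For generic smooth distributions, bagging asymptotically removes more than 60% of the variance of a tree, and it predicts better than the tree grown from infinitely many data. It is also shown that the bootstrap and half-sampling yield asymptotically the same predictor.

## 1 Introduction

Bagging [6] and random forests [7] are among the most widely used learning methods. Both grow CART trees [8] on bootstrap samples and average them. Their success is usually attributed to a reduction of variance, but this has been hard to prove for the algorithm that is actually run. The splits of a tree converge at the cube-root rate, and the bootstrap is inconsistent for estimators of this kind, see [1, 17, 18, 21].

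The closest earlier work is that of Bühlmann and Yu [10]. They identified the cube-root behaviour of the split of a stump, see also [3], and discussed its consequences for larger trees. Their theorem on variance reduction concerns a stump in one dimension, with subsampling in place of the bootstrap, see also the survey [13]. Later theory mainly concerns subsampling [19, 20] or honest trees [4, 23]. As far as we know, two questions have remained open.

1. What is the limit law of a tree bagged with the bootstrap, and is it better than the single tree?
2. Are resampling with and without replacement equivalent for trees? Friedman and Hall [12] found such an equivalence for smooth estimators. Buja and Stuetzle [11] derived it for U-statistics, observed it for CART in simulations, and suggested that it is universal.

We answer both questions for greedy trees of any fixed depth in any dimension. We assume a smooth distribution and a nondegeneracy condition that holds for an open and dense set of regression functions. Our bounds on the improvement do not depend on the distribution, the dimension or the depth. Fully grown trees are not covered.

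Three ideas are taken from the literature. The localization follows Kim and Pollard [16]. For a single cube-root estimator, [1, 17, 18, 21] showed that a bootstrap replicate sees the sum of two independent noise processes. The study of conditional laws through several replicates is a standard device, see [9]. We extend this analysis to recursive splitting, where errors propagate down the tree, and then compare the resulting limits by means of Borell's inequality [5].

Trees and bagging are introduced in Section 2. The results are stated in Section 3 and proved in Section 4.

## 2 Regression Trees and Bagging

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, and let $f(x)=\mathbb E(Y\mid X=x)$. We write $\|\cdot\|$ for the norm of $L_2(\mathrm P_X)$.

A *resampling scheme* draws $m$ of the $n$ indices, independently of the data, where $m/n\to\alpha\in(0,\infty)$. If index $i$ is drawn $M_i$ times, its weight is $w_i=nM_i/m$. The *intensity* of the scheme is
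$$
v=1+1/\alpha\ \text{ with replacement},\qquad v=1/\alpha\ \text{ without replacement}.
$$
Efron's bootstrap and half-sampling both have $v=2$. Using the original sample corresponds to $v=1$.

For $A\subset[0,1]^d$ define the vectors
$$
\lambda(A)=\mathbb E\bigl[(1,Y)\mathbf 1_A(X)\bigr],\qquad 
\lambda^w(A)=\frac1n\sum_{i=1}^n w_i\,(1,Y_i)\mathbf 1_A(X_i).
$$
Let $\psi(\mu,\nu)=\nu^2/\mu$, with $0/0=0$. The CART criterion for cutting a box $A$ along coordinate $j$ at the threshold $t$ is
$$
\Gamma^w(A,j,t)=\psi\bigl(\lambda^w(A\cap\{x_j\le t\})\bigr)+\psi\bigl(\lambda^w(A\cap\{x_j>t\})\bigr).
$$
Maximizing it minimizes the weighted residual sum of squares. For binary labels this is the Gini criterion.

Fix a depth $D\ge1$. Each inner node of the complete binary tree of depth $D$ receives a nonempty set of admissible coordinates. This assignment $\omega$ is random, with a fixed law, and independent of everything else. In *bagging*, all coordinates are always admissible. In a *random forest*, they are subsampled.

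The tree is grown from the root cell $[0,1]^d$. In a cell $A$, a maximizing threshold is chosen for each admissible $j$, and the best coordinate is used. The threshold is chosen by any measurable rule that depends only on $A$, $j$ and the weighted sample, such as the usual midpoint rule. Each leaf predicts its weighted mean response, or zero if it has no weight.

Let $F^w$ be the average of this tree over $\omega$, and let $\mathbb E_w$ denote expectation over the weights given the data. We compare three predictors:

- $\bar F_n=\mathbb E_wF^w$, the bagged tree or random forest;
- $F_n$, which is $F^w$ with all weights equal to one;
- $F$, the population version, built from $\lambda$ and the corresponding criterion $\Gamma$.

In the case of bagging, $F_n$ is the ordinary CART tree and $F$ is the tree grown from infinitely many data.

## 3 Asymptotics of Bagged Trees

The thresholds of a resampled tree turn out to be driven by two Brownian motions. One comes from the data and the other from the weights, and bagging averages over the second only.

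**Assumption 1.**

*(a) $X$ has a positive density $p\in C^1([0,1]^d)$, and $f\in C^1([0,1]^d)$. The function $\operatorname{Var}(Y\mid X=x)$ is continuous and positive, and $\sup_x\mathbb E(|Y|^q\mid X=x)<\infty$ for every $q\ge1$.*

*(b) For every possible $\omega$ and every inner cell $A$ of the population tree, $\Gamma(A,j,t)$ has a unique maximizer among the admissible pairs $(j,t)$, and $\partial_t^2\Gamma<0$ there.*

Part (b) holds, for example, if $X$ is uniform and $f$ is linear with nonzero slopes, no two of which have an absolute ratio in $\{2^k:k\in\mathbb Z\}$. More generally, for every $p$ as in (a), it holds for an open and dense set of $f\in C^1$, see Section 4.4.

We identify a split $e$ with the sequence of coordinates and left or right turns that leads to it, followed by its own coordinate $j_e$. Let $\mathcal E$ be the finite set of splits occurring in the population trees. We write $e'\prec e$ if $e'$ is an ancestor of $e$.

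A split $e\in\mathcal E$ has a population cell $A_e$, a threshold $t_e$, a *face* $S_e=A_e\cap\{x_{j_e}=t_e\}$, and left and right means $c_e^-,c_e^+$. We have $c_e^-\ne c_e^+$ and $t_e$ is interior. Otherwise the maximum of the criterion would equal its lower bound $\psi(\lambda(A_e))$, contradicting uniqueness.

Following the same coordinates and turns in the weighted sample defines thresholds $t_e^w$. Put
$$
U_n=n^{1/3}(t_e^w-t_e)_{e\in\mathcal E}.
$$

Let $\Gamma_e(r,s)$ be the population criterion of $e$ when each ancestor threshold $t_{e'}$ is moved by $r_{e'}$ and $t_e$ is moved by $s$. This function is $C^2$ near zero. Define
$$
b_e=-\partial_s^2\Gamma_e(0,0)>0,\qquad g_{ee'}=\partial_s\partial_{r_{e'}}\Gamma_e(0,0),\qquad h_e(y)=(y-c_e^+)^2-(y-c_e^-)^2,
$$
$$
\Sigma_{ee'}=\int_{S_e\cap S_{e'}}\mathbb E\bigl(h_e(Y)h_{e'}(Y)\mid X=x\bigr)\,p(x)\,dx .
$$
Integrals over faces refer to $(d-1)$-dimensional measure, which is counting measure if $d=1$. Note that $\Sigma_{ee}>0$.

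Let $W,W'$ be independent two-sided Brownian motions in $\mathbb R^{\mathcal E}$ with covariance matrix $\Sigma$, and let $B=W+\sqrt{v-1}\,W'$. Define $U=\Lambda(B)$ recursively by
$$
U_e=\operatorname*{arg\,max}_{u\in\mathbb R}\Bigl\{B_e(u)-\frac{b_e}2u^2+u\sum_{e'\prec e}g_{ee'}U_{e'}\Bigr\}.\tag{1}
$$
Finally, if $x$ lies on no face, let $a(x)\in\mathbb R^{\mathcal E}$ be the gradient of $F(x)$ with respect to the thresholds, where the leaf means are recomputed as the thresholds move.

Our first result gives the limit law and the equivalence of the resampling schemes.

**Theorem 2.** *Under Assumption 1 the following statements hold.*

*(i) Let $\varphi:\mathbb R^{\mathcal E}\to\mathbb R$ be measurable, of polynomial growth, and almost surely continuous at $U$. Then $\mathbb E_w\varphi(U_n)\to\mathbb E(\varphi(U)\mid W)$ in distribution, with convergence of all moments.*

*(ii) If $x$ lies on no face, then, in the same sense,*
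$$
n^{1/3}\bigl(\bar F_n(x)-F(x)\bigr)\to\mathbb E\bigl(\langle a(x),U\rangle\mid W\bigr).
$$

*(iii) Let $\bar F_n,\bar F_n'$ be computed from the same data by two schemes with the same intensity $v>1$. Then, for $x$ as in (ii),*
$$
\mathbb E\sup_z|\bar F_n(z)-\bar F'_n(z)|^2+n^{1/3}\,\mathbb E\|\bar F_n-\bar F_n'\|^2+n^{2/3}\,\mathbb E|\bar F_n(x)-\bar F_n'(x)|^2\to0 .
$$

For a random predictor $T$, let $\mathcal V(T)=\mathbb E\|T-\mathbb ET\|^2$ be its integrated variance and $\mathcal R(T)=\mathbb E\|T-f\|^2$ its excess prediction risk.

We say that the faces *do not overlap* if $S_e\cap S_{e'}$ has $(d-1)$-dimensional measure zero for all $e\neq e'$. This is automatic for bagging, where all splits belong to one tree. For a random forest it holds if different splits along the same coordinate have different thresholds.

**Theorem 3.** *Suppose that Assumption 1 holds and that the faces do not overlap. Let $v>1$ and*
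$$
\theta=\frac1\pi\arccos\frac{v+1}{2v}.
$$
*Then $n^{1/3}\mathcal V(F_n)$ has a finite positive limit, the limits below exist, and:*

*(i) $\lim\mathcal V(\bar F_n)/\mathcal V(F_n)\le v^{1/3}(1-3\theta)$.*

*(ii) $\lim\mathbb E\|\bar F_n-F\|^2/\,\mathbb E\|F_n-F\|^2\le v^{1/3}(1-2\theta)$.*

*(iii) There is a $\tau\in[3\theta v^{1/3},v^{1/3}]$ such that*
$$
\mathcal R(F_n)=\mathcal R(F)+o(n^{-1/3}),\qquad \mathcal R(\bar F_n)=\mathcal R(F)-(\tau+o(1))\,\mathcal V(F_n).
$$

*(iv) If $x$ lies on no face, then $\lim\mathbb E|\bar F_n(x)-F(x)|^2/\,\mathbb E|F_n(x)-F(x)|^2\le v^{-1/3}$. The limit in Theorem 2(ii) is nondegenerate and not normal.*

For Efron's bootstrap, the limits in (i), (ii) and (iv) are at most $0.391$, $0.681$ and $0.794$, and $0.869\le\tau\le1.260$. By (iii), the bagged tree eventually has a smaller risk than both the single tree and the population tree. Its risk therefore approaches its limit from below, so its learning curve cannot be nonincreasing.

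Smoothness cannot be dropped from Theorem 2(iii), so the equivalence suggested in [11] is not universal. Let $d=D=1$, let $X$ be uniform, and let $Y$ equal $\mathbf 1\{X>1/2\}$ plus centred noise bounded by $1/4$. The two fitted values tend to $0$ and $1$. With probability tending to one, the least squares stump therefore puts every resampled point on the correct side.

Under the midpoint rule, the prediction at $1/2$ is then determined by the side of the nearest resampled point. Hence
$$
\bar F_n(1/2)=\sum_{k}\beta(1-\beta)^{k-1}\xi_k+o_P(1),
$$
where the independent fair bits $\xi_k$ give the side of the $k$-th nearest observation. Here $\beta=1-\exp(-1)$ for the bootstrap and $\beta=1/2$ for half-sampling. The difference between the two predictions does not tend to zero.

## 4 Proofs

### 4.1 Tools for the proofs of Theorems 2 and 3

Constants may depend on the distribution, $d$, $D$, the scheme and a moment order $q$, but not on $n$. We use three known results.

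**Theorem 4** (chaining for VC classes, [22, Sections 2.2 and 2.6]). *Let $\epsilon_i$ be independent random signs and $q\ge1$. For all $x_i\in\mathbb R^d$ and $z_i\in\mathbb R$,*
$$
\mathbb E\sup_{A\text{ box}}\Bigl|\sum_i\epsilon_iz_i\mathbf 1_A(x_i)\Bigr|^q\le C_{d,q}\Bigl(\sum_iz_i^2\Bigr)^{q/2}.
$$

**Theorem 5** ([2, 14, 16]). *For a standard two-sided Brownian motion $Z$, the function $Z(u)-u^2$ almost surely has a unique maximizer $\zeta$. Its law, the Chernoff distribution, has a positive, symmetric, log-concave density, and $\mathbb E\exp(c|\zeta|^3)<\infty$ for some $c>0$.*

Let $\Phi$ be the standard normal distribution function. For standard normal variables $\xi_1,\xi_2$ that are jointly normal with correlation $\rho\in(0,1)$, put
$$
J(y)=\mathbb P\bigl(\xi_1\le\Phi^{-1}(y),\ \xi_2\le\Phi^{-1}(y)\bigr).
$$

**Theorem 6** ([5] for (i), [15, Chapters 2 and 4] for (ii)). *Let $B^1,B^2$ be centred, jointly Gaussian processes with the same covariance, whose cross-covariance is $\rho$ times that covariance.*

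*(i) If $\mathbb P(B^1\in\mathcal A)=y$, then $\mathbb P(B^1\in\mathcal A,\,B^2\in\mathcal A)\le J(y)$.*

*(ii) If $L(B^1)$ is square integrable with Wiener chaos components $L_k$, then $\mathbb E\,L(B^1)L(B^2)=\sum_{k\ge0}\rho^k\,\mathbb EL_k^2$.*

Part (i) is often stated in finite dimension. It extends to processes by approximating $\mathcal A$ with cylinder sets.

The weights are exchangeable, sum to $n$, and have bounded moments of every order. Moreover, $w_1$ and $w_2$ are asymptotically independent. Computing means and variances gives
$$
\frac1n\sum_iw_i^2\to v,\qquad\frac1n\sum_iw_iw_i'\to1\quad\text{in probability},\tag{2}
$$
where $w'$ is an independent weight vector, possibly from another scheme.

Put $G=\lambda^w-\lambda$ and $|G|_\infty=\sup_{A\text{ box}}|G(A)|$.

**Lemma 7.** *If $N$ is a Borel set with $\mathrm P_X(N)\le\delta$, where $\delta\ge1/n$, then*
$$
\mathbb E\sup_{A\text{ box}}|G(A\cap N)|^q\le C(\delta/n)^{q/2}.
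$$

*Proof.* We may assume that $q$ is even. Since the weights sum to $n$, the process $nG$ is, given $w$, a sum of independent centred terms. By symmetrization and Theorem 4, the left side is at most
$$
Cn^{-q}\,\mathbb E\Bigl(\sum_iw_i^2(1+Y_i^2)\mathbf 1_N(X_i)\Bigr)^{q/2}.
$$
Expand the power. The terms with $k\le q/2$ distinct indices contribute at most $C(n\delta)^k\le C(n\delta)^{q/2}$ to the expectation. ∎

**Lemma 8.** *The recursion (1) almost surely has a unique solution, and $U$ has the same law as $v^{1/3}\Lambda(W)$. Moreover,*
$$
U_e=\frac1{b_e}\sum_{e'\prec e}g_{ee'}U_{e'}+\Bigl(\frac{4v\Sigma_{ee}}{b_e^2}\Bigr)^{1/3}\zeta_e,\tag{3}
$$
*where the $\zeta_e$ are Chernoff variables. They are independent along every path from the root, and all of them are independent if the faces do not overlap. In particular, each $U_e$ has a positive, symmetric, log-concave density.*

*Proof.* Faces along one path do not overlap. Thus $B_e$ is independent of the processes of its ancestors, and hence of $u_0=b_e^{-1}\sum_{e'\prec e}g_{ee'}U_{e'}$. Completing the square shows that $U_e-u_0$ maximizes
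$$
u\mapsto B_e(u_0+u)-B_e(u_0)-b_eu^2/2 .
$$
Given the processes of the ancestors, $B_e(u_0+\cdot)-B_e(u_0)$ is a two-sided Brownian motion with variance parameter $v\Sigma_{ee}$. Theorem 5 and Brownian scaling give uniqueness, (3), and independence along paths. If the faces do not overlap, then $\Sigma$ is diagonal, and we may condition on all components of $B$ other than $B_e$.

Next, $B(v^{1/3}\,\cdot)$ has the same law as $v^{2/3}W$. The other terms in (1) also gain the factor $v^{2/3}$ when all arguments are multiplied by $v^{1/3}$. This proves the scaling relation. Finally, symmetry and log-concavity are preserved under convolution. ∎

From now on let $B^k=W+\sqrt{v-1}\,W^k$ and $U^k=\Lambda(B^k)$, where $W^1,W^2,\dots$ are independent copies of $W$. For $v>1$, Theorem 6 applies to $B^1,B^2$ with $\rho=1/v$. Let $\tilde U$ be an independent copy of $U$.

**Lemma 9.** *For $v>1$ and every $e\in\mathcal E$,*
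$$
\tfrac12\mathbb E|U_e^1-U_e^2|\ge2\theta\,\mathbb E|U_e|\qquad\text{and}\qquad\mathbb E|U_e^1-U_e^2|\ge3\theta\,\mathbb E|U_e-\tilde U_e| .
$$

*Proof.* Put $y(u)=\mathbb P(U_e>u)$ and $Q(y)=y-J(y)$. Then $Q(y)=Q(1-y)$. Theorem 6(i) and the symmetry of $U_e$ give
$$
\tfrac12\mathbb E|U_e^1-U_e^2|=\int_{\mathbb R}\mathbb P(U_e^1>u\ge U_e^2)\,du\ge2\int_0^\infty Q(y(u))\,du .
$$
Similarly,
$$
\mathbb E|U_e|=2\int_0^\infty y(u)\,du,\qquad\tfrac12\mathbb E|U_e-\tilde U_e|=2\int_0^\infty y(u)(1-y(u))\,du .
$$
Substituting $y=y(u)$ turns these into integrals over $(0,1/2)$ with a common weight, the reciprocal density of $U_e$. By Lemma 8 this weight is nonincreasing in $y$.

We claim that $Q(y)/y$ and $Q(y)/(y(1-y))$ are also nonincreasing on $(0,1/2)$. With $k=\sqrt{(1-\rho)/(1+\rho)}\in(0,1)$, differentiation gives
$$
J'(y)=2\Phi\bigl(k\Phi^{-1}(y)\bigr).\tag{4}
$$
Thus $J$ is convex, which proves the first claim. For the second, put $z=-\Phi^{-1}(y)$, so that
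$$
\frac{Q'(y)}{1-2y}=\frac{2\Phi(kz)-1}{2\Phi(z)-1}.
$$
Numerator and denominator on the right vanish at $z=0$. The ratio of their derivatives is $k\exp((1-k^2)z^2/2)$, which increases. By the monotone form of l'Hôpital's rule, the displayed ratio increases in $z$ and so decreases in $y$. The same rule, applied at $y=0$, proves the second claim.

By Chebyshev's integral inequality, the two ratios to be bounded are therefore at least as large as for a constant weight. Let $\xi_0$ be a further independent standard normal variable. Since $\xi_1-\xi_0$ and $\xi_2-\xi_0$ have correlation $(1+\rho)/2$,
$$
\int_0^{1/2}Q(y)\,dy=\frac12\,\mathbb P(\xi_1\le\xi_0<\xi_2)=\frac1{4\pi}\arccos\frac{1+\rho}2=\frac\theta4 .
$$
The integrals of $y$ and $y(1-y)$ over $(0,1/2)$ are $1/8$ and $1/12$. This gives the constants $2\theta$ and $3\theta$. ∎

### 4.2 Proof of Theorem 2

The proof has four steps.

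1. With overwhelming probability, the resampled trees are close to the population trees.
2. A linearization of the criterion shows that all moments of $U_n$ are bounded.
3. Several resamples of the same data have a joint limit law.
4. We average over the weights.

*Step 1.* Fix a small $\eta>0$ and put $r_n=n^{-1/3}U_n$. Let $\Omega_n$ be the event that $|r_n|\le\eta$, that $|G|_\infty\le\eta$, and that for every possible $\omega$ the resampled tree uses the same coordinates as the population tree. We show that
$$
\mathbb P(\Omega_n^c)=O(n^{-q})\quad\text{for every }q.\tag{5}
$$

Suppose that $n^{-1}\sum_iw_iY_i^4\le\mathbb EY^4+1$. By Hölder's inequality, all vectors $\lambda(A)$ and $\lambda^w(A)$ then lie in a fixed compact set
$$
\{(\mu,\nu):0\le\mu\le1,\ |\nu|\le C\mu^{3/4}\},
$$
on which $\psi$ is uniformly continuous. Thus $\Gamma^w-\Gamma$ is uniformly small if $|G|_\infty$ is small.

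The function $\Gamma$ is continuous in $t$ and in the endpoints of $A$, and its maximizer at each population cell is unique. Consequently, for every $\eta_1>0$ there is an $\eta_2>0$ with the following property. If a cell is within $\eta_2$ of the population cell and $|G|_\infty\le\eta_2$, then every admissible maximizer of $\Gamma^w$ has the population coordinate and a threshold within $\eta_1$ of the population threshold.

Choose these tolerances backwards over the $D$ levels. It follows that $\Omega_n$ holds whenever the fourth-moment bound holds and $|G|_\infty$ is below a fixed positive number. Both conditions fail with probability $O(n^{-q})$: the first by the Marcinkiewicz–Zygmund inequality given $w$, and the second by Lemma 7. This proves (5).

We always have $|U_n|\le Cn^{1/3}$ and $|F^w|\le\max_i|Y_i|$. By (5) and the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes $O(n^{-q})$, for every $q$, to all moments considered below.

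*Step 2.* Fix $e$. Let $A^\pm(r,s)$ be its two children after the thresholds have been moved as in the definition of $\Gamma_e(r,s)$, and let $\Gamma_e^w(r,s)$ be the weighted criterion. Put
$$
\Delta(r,s)=G(A^-(r,s))-G(A^-(r,0)).
$$
Up to sign, this is the value of $G$ on a box contained in $\{|x_{j_e}-t_e|\le|s|\}$.

Moving the threshold transfers a vector $z\in\mathbb R^2$ from the right child to the left one. The resulting change in the criterion has the form
$$
\psi(l+z)-\psi(l)+\psi(l'-z)-\psi(l')=\langle H(l,l',z),z\rangle,
$$
where
$$
H(l,l',z)=\int_0^1\bigl(\nabla\psi(l+tz)-\nabla\psi(l'-tz)\bigr)\,dt .
$$
Both population children have positive mass, so $H$ is Lipschitz near $(\lambda(A^-(0,0)),\lambda(A^+(0,0)),0)$. Its value $H_e$ at this point satisfies $\langle H_e,(1,y)\rangle=h_e(y)$.

For $\lambda$ the transferred vector is $O(|s|)$. Passing to $\lambda^w$ adds $\Delta(r,s)$ to it and changes all three arguments of $H$ by $O(|G|_\infty)$. Hence, on $\Omega_n$ and uniformly for $|r|,|s|\le\eta$,
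$$
\begin{aligned}
\Gamma_e^w(r,s)-\Gamma_e^w(r,0)={}&\Gamma_e(r,s)-\Gamma_e(r,0)+O(|G|_\infty|s|)\\
&+\bigl\langle H_e+O(|r|+|s|+|G|_\infty),\,\Delta(r,s)\bigr\rangle .
\end{aligned}\tag{6}
$$
Since $\partial_s\Gamma_e(0,0)=0$, we also have
$$
\Gamma_e(r,s)-\Gamma_e(r,0)=-\frac{b_e}2s^2+s\sum_{e'\prec e}g_{ee'}r_{e'}+o\bigl(|s|(|r|+|s|)\bigr).\tag{7}
$$

Define
$$
K_n=\sup_{\delta\ge n^{-1/3}}\ \frac{n^{1/3}}{\delta}\sup_{A\text{ box}}\bigl|G(A\cap\{|x_{j_e}-t_e|\le\delta\})\bigr| .
$$
By Lemma 7, the range $2^k\le n^{1/3}\delta\le2^{k+1}$ contributes at most $C2^{-k/2}$ to the $L_q$ norm of $K_n$. All moments of $K_n$ are therefore bounded.

Now insert the actual displacements for $r$ and $s$. The left side of (6) is then nonnegative. If $\eta$ is small and $|s|\ge n^{-1/3}$, we obtain on $\Omega_n$
$$
0\le-\frac{b_e}4s^2+C|s|\bigl(|r|+n^{-1/3}K_n+|G|_\infty\bigr).
$$
Thus, on $\Omega_n$,
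$$
|U_{n,e}|\le1+C\Bigl(\sum_{e'\prec e}|U_{n,e'}|+K_n+n^{1/3}|G|_\infty\Bigr).
$$
Induction over the depth, Lemma 7 and (5) yield
$$
\sup_n\mathbb E|U_n|^q<\infty\quad\text{for every }q.\tag{8}
$$

*Step 3.* Put $B_{n,e}(u)=n^{2/3}\langle H_e,\Delta(0,un^{-1/3})\rangle$. Then
$$
B_{n,e}(u)=n^{-1/3}\sum_iw_i\bigl(\phi_{e,u}(X_i,Y_i)-\mathbb E\phi_{e,u}\bigr),
$$
where
$$
\phi_{e,u}(x,y)=h_e(y)\mathbf 1_{A_e}(x)\bigl(\mathbf 1\{x_{j_e}\le t_e+un^{-1/3}\}-\mathbf 1\{x_{j_e}\le t_e\}\bigr).
$$
Each $\phi_{e,u}$ is supported on a slab of width $|u|n^{-1/3}$ over $S_e$. Nonparallel slabs intersect in a set of probability $O(n^{-2/3})$, and parallel slabs at different thresholds are eventually disjoint. By the continuity in Assumption 1(a),
$$
n^{1/3}\operatorname{Cov}(\phi_{e,u},\phi_{e',u'})\to\Sigma_{ee'}\min(|u|,|u'|)\,\mathbf 1\{uu'>0\}.
$$

Take independent weight vectors $w^1,\dots,w^K$, each from some scheme of intensity $v$, and apply them to the same data. Write $B_n^k$ and $U_n^k$ for the resulting objects.

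Given the weights, the summands above are independent over $i$. By (2), the covariance between replicates $k$ and $l$ converges to the last display multiplied by $1+(v-1)\mathbf 1\{k=l\}$. The sum of the fourth moments is $O_P(n^{-2/3})$. Lyapunov's theorem gives convergence of the finite-dimensional distributions of $(B_n^k)_{k\le K}$ to those of $(B^k)_{k\le K}$.

By Lemma 7, the oscillation of $B^k_{n,e}$ on an interval of length $\delta$ has fourth moment at most $C\delta^2$ for large $n$. A bounded range is covered by $O(1/\delta)$ such intervals, so the processes are asymptotically equicontinuous. Hence they converge weakly in the topology of uniform convergence on compact sets.

It remains to account for the moving ancestors. Fix $M$ and let $|r|,|s|\le Mn^{-1/3}$. Change the ancestor thresholds one at a time. Those along $j_e$ do not affect $\Delta$. Each of the others changes it by the value of $\pm G$ on a box within distance $Mn^{-1/3}$ of two nonparallel splitting hyperplanes. All these boxes lie in a deterministic set of probability $O(n^{-2/3})$. Lemma 7 gives, uniformly in such $r$ and $s$,
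$$
\Delta(r,s)-\Delta(0,s)=O_P(n^{-5/6}).
$$

Multiply (6) by $n^{2/3}$ and use (7) and (8). We find that $U_{n,e}^k$ maximizes a function which equals
$$
B_{n,e}^k(u)-\frac{b_e}2u^2+u\sum_{e'\prec e}g_{ee'}U^k_{n,e'}+o_P(1)
$$
uniformly on compact sets. The $U_n^k$ are tight by (8). Every joint subsequential limit of the processes and their maximizers therefore satisfies (1). The solution of (1) is unique by Lemma 8, so
$$
(U_n^1,\dots,U_n^K)\to(U^1,\dots,U^K)\quad\text{in distribution}.\tag{9}
$$

*Step 4.* For $K$ replicates from one scheme, the average $K^{-1}\sum_k\varphi(U_n^k)$ is within $CK^{-1/2}$ of $\mathbb E_w\varphi(U_n)$ in $L_2$, uniformly in $n$, by (8). The same holds for $K^{-1}\sum_k\varphi(U^k)$ and $\mathbb E(\varphi(U)\mid W)$. Apply (9) and then let $K\to\infty$. This gives the convergence in distribution in (i). The moments converge by (8) and Jensen's inequality.

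For two schemes of the same intensity, we further have
$$
\mathbb E\bigl(\mathbb E_w\varphi(U_n)-\mathbb E_{w'}\varphi(U_n')\bigr)^2\to0 .\tag{10}
$$
Indeed, by (8) and (9), both second moments and the mixed moment converge to $\mathbb E\,\varphi(U^1)\varphi(U^2)$.

Let $\ell$ range over the leaves of the population trees, identified by their paths. Let $\gamma_\ell$ be the probability of $\ell$ under $\omega$, let $A_\ell(r)$ be its cell when the thresholds are moved by $r\in\mathbb R^{\mathcal E}$, and let $c_\ell(r)$ be the population mean on that cell. On $\Omega_n$,
$$
F^w=\sum_\ell\gamma_\ell\,c_\ell^w\,\mathbf 1_{A_\ell(r_n)},\qquad c_\ell^w=c_\ell(0)+\langle\nabla c_\ell(0),r_n\rangle+O(|r_n|^2+|G|_\infty).\tag{11}
$$
If $x$ lies on no face and $\eta$ is small, then $x$ stays in the same leaves. Thus $n^{1/3}(F^w(x)-F(x))-\langle a(x),U_n\rangle$ tends to zero in every $L_q$. Together with (i) this proves (ii). Together with (10) it shows that the last term in (iii) tends to zero.

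For the first term in (iii), note from (11) that
$$
\sup_z\Bigl|\bar F_n(z)-\sum_\ell\gamma_\ell\,c_\ell(0)\,\mathbb P_w\bigl(z\in A_\ell(r_n)\bigr)\Bigr|\to0\quad\text{in }L_2 .
$$
The event $z\in A_\ell(r_n)$ says that $U_n$ lies in an orthant, by which we mean a product of lines and half-lines. It therefore suffices to prove (10) for indicators of orthants, with the supremum over orthants inside the expectation.

Fix $\delta>0$. Partition $\mathbb R$ into finitely many intervals $I_k$ such that $\mathbb P(U_e\in I_k)\le\delta$ for all $e$ and $k$. Formula (10) applies to the finitely many orthants of this grid. Any other orthant differs from one of them by a subset of $\bigcup_e\{u:u_e\in I_{k(e)}\}$ for suitable $k(e)$. For either scheme, (9), Theorem 6(i) and the convexity of $J$ give
$$
\limsup_n\mathbb E\max_k\mathbb P_w(U_{n,e}\in I_k)^2\le\sum_kJ\bigl(\mathbb P(U_e\in I_k)\bigr)\le\frac{J(\delta)}\delta .
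$$
By (4) this tends to zero with $\delta$. Hence the first term in (iii) tends to zero.

Finally, (8) and (11) show that $n^{1/3}\int|\bar F_n-\bar F_n'|\,d\mathrm P_X$ has bounded second moment. Bound $\|\bar F_n-\bar F_n'\|^2$ by the product of the supremum norm and the $L_1$ norm. The Cauchy–Schwarz inequality then shows that the middle term in (iii) tends to zero. ∎

### 4.3 Proof of Theorem 3

We first express distances between predictors through their thresholds. We then apply Lemma 9 to obtain (i)–(iii), and Theorem 6(ii) to obtain (iv).

*Step 1.* Let $F^-$ and $F^+$ be the values of $F$ immediately to the left and to the right of a face, and put
$$
\kappa_e=\int_{S_e}(F^--F^+)^2p\,dx .
$$
Since the faces do not overlap, the jump at a split $e$ on the last level is a positive multiple of $c_e^--c_e^+$. Thus $\kappa_e>0$ for these splits.

Let $F_{[r]}=\sum_\ell\gamma_\ell c_\ell(0)\mathbf 1_{A_\ell(r)}$ for small $r$. Discard the points within distance $|r|$ of two nonparallel splitting hyperplanes, a set of probability $O(|r|^2)$. Elsewhere, $F_{[r]}$ differs from $F$ only between a face $S_e$ and its translate by $r_e$. There it takes the value of $F$ from the opposite side of $S_e$, because only one split is involved.

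As $p$ and $f$ are Lipschitz, it follows that $\int|F_{[r]}-F|\,d\mathrm P_X=O(|r|)$ and
$$
\|F_{[r]}-F_{[r']}\|^2=\sum_e\kappa_e|r_e-r_e'|+O(|r|^2+|r'|^2),\tag{12}
$$
$$
\|F_{[r]}-f\|^2=\|F-f\|^2+\sum_er_e\int_{S_e}\bigl((F^--f)^2-(F^+-f)^2\bigr)p\,dx+O(|r|^2).\tag{13}
$$

Put $\varepsilon_n=|r_n|+|G|_\infty$, so that $\mathbb E\varepsilon_n^2=O(n^{-2/3})$. By (11), $F^w-F_{[r_n]}$ is uniformly $O(\varepsilon_n)$ on $\Omega_n$. In view of the $L_1$ bound above, replacing either function in (12) by the corresponding $F^w$ causes an error of expected size $O(n^{-2/3})$.

We apply this to three pairs: a resample and the population, two resamples of independent data sets, and two independent resamples $w,w'$ of the same data. By (8) and (9),
$$
\begin{aligned}
n^{1/3}\,\mathbb E\|F^w-F\|^2&\to M_v:=\sum_e\kappa_e\,\mathbb E|U_e|,\\
n^{1/3}\,\mathcal V(F^w)&\to V_v:=\tfrac12\sum_e\kappa_e\,\mathbb E|U_e-\tilde U_e|,\\
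\tfrac12n^{1/3}\,\mathbb E\|F^w-F^{w'}\|^2&\to T_v:=\tfrac12\sum_e\kappa_e\,\mathbb E|U_e^1-U_e^2| .
\end{aligned}
$$
The case $v=1$ covers $F_n$. Lemma 8 gives $M_v=v^{1/3}M_1>0$ and $V_v=v^{1/3}V_1>0$.

By (11) and (13), on $\Omega_n$ the difference $\|F^w-f\|^2-\|F-f\|^2$ equals a fixed linear function of $r_n$, up to an error $O(\varepsilon_n^2+|G|_\infty)$. We have $\mathbb EU_n\to\mathbb EU=0$ and $\mathbb E|G|_\infty=O(n^{-1/2})$. Hence, for every $v\ge1$,
$$
\mathcal R(F^w)=\mathcal R(F)+o(n^{-1/3}).\tag{14}
$$

*Step 2.* Given the data, $F^w$ and $F^{w'}$ are independent with mean $\bar F_n$. For every deterministic $h\in L_2(\mathrm P_X)$ we therefore have
$$
\mathbb E\|\bar F_n-h\|^2=\mathbb E\|F^w-h\|^2-\tfrac12\mathbb E\|F^w-F^{w'}\|^2 .
$$
Choose in turn $h=\mathbb E\bar F_n$, $h=F$ and $h=f$, and use (14). This gives
$$
n^{1/3}\mathcal V(\bar F_n)\to V_v-T_v,\qquad n^{1/3}\mathbb E\|\bar F_n-F\|^2\to M_v-T_v,\qquad n^{1/3}\bigl(\mathcal R(\bar F_n)-\mathcal R(F)\bigr)\to-T_v .
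$$
By Lemma 9, $T_v\ge3\theta V_v$ and $T_v\ge2\theta M_v$. Also $T_v\le V_v$, because variances are nonnegative. Parts (i)–(iii) follow, with $\tau=T_v/V_1$.

*Step 3.* Let $L=\langle a(x),U\rangle$, which has mean zero. We first show that $L$ is nondegenerate. Let $e$ be the last split on the path to $x$ in some population tree.

The equation $\partial_s\Gamma_e(0,0)=0$ says that the $p$-weighted mean of $f$ on $S_e$ is $(c_e^-+c_e^+)/2$. The derivative of either child mean with respect to $t_e$ is a nonzero multiple of $\int_{S_e}(f-c_e^\pm)p\,dx$, and hence of $c_e^+-c_e^-$. So $a_e(x)\ne0$. In (3), the independent variable $\zeta_e$ enters only $U_e$. Therefore $\mathbb EL^2>0$.

Theorem 6(ii) and Lemma 8 now give
$$
0<\mathbb E\bigl[\mathbb E(L\mid W)^2\bigr]=\sum_{k\ge1}v^{-k}\,\mathbb EL_k^2\le v^{-1}\mathbb EL^2=v^{-1/3}\,\mathbb E\langle a(x),\Lambda(W)\rangle^2 .
$$
Applying Theorem 2(ii) to both $\bar F_n$ and $F_n$ proves the inequality in (iv).

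By (3) and Theorem 5, $\mathbb E\exp(c|L|^3)<\infty$ for some $c>0$. Jensen's inequality gives the same for $\mathbb E(L\mid W)$. No nondegenerate normal variable has this property. ∎

### 4.4 Assumption 1(b) is generic

Fix $p$. There are finitely many assignments $\omega$, so it suffices to treat one of them.

The criterion depends continuously on $f\in C^1$, uniformly over cells and thresholds. Near the population splits, so do its first two derivatives. Induction over the levels shows that (b) is an open condition.

For density, we treat the nodes one at a time, ancestors first. Suppose that (b) holds at the nodes treated so far, and let $A$ be the next cell, with mean $c_A$. Then
$$
\Gamma(A,j,t)=\psi(\lambda(A))+\Bigl(\frac{C_j(t)}{\sigma_j(t)}\Bigr)^2,\qquad C_j(t)=\int_{A\cap\{x_j\le t\}}(f-c_A)p\,dx,
$$
where $\sigma_j(t)^2$ is the product of the masses of the two children divided by the mass of $A$. The function $\sigma_j$ is $C^2$ in the interior of the $j$-th side of $A$.

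Choose an admissible maximizer $(j,t^*)$ with $t^*$ interior. Let $\beta\ge0$ be a smooth function supported near $t^*$, with a unique maximum at $t^*$ and $\beta''(t^*)<0$. Let $\chi$ be a smooth probability density in the other coordinates, compactly supported in the interior of the cross-section of $A$, with $\chi=1$ if $d=1$. For small $\epsilon>0$, add to $f$ the $C^1$ function
$$
\pm\,\epsilon\,(\sigma_j\beta)'(x_j)\,\chi(x_{-j})/p(x),
$$
using the sign of $C_j(t^*)$, or $+$ if this is zero.

This leaves $c_A$ and all $C_i$ with $i\ne j$ unchanged, and it adds $\pm\epsilon\beta$ to $C_j/\sigma_j$. Thus $(j,t^*)$ becomes the unique maximizer, with a negative second derivative.

The perturbation vanishes near the faces of the earlier nodes and has $\mathrm P_X$-integral zero over each of their children. Their thresholds therefore remain critical points, and for small $\epsilon$ they remain the unique nondegenerate maximizers. In particular, the cell $A$ does not move. After finitely many arbitrarily small perturbations, (b) holds at all nodes. ∎

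## References

1. J. Abrevaya and J. Huang. On the bootstrap of the maximum score estimator. *Econometrica*, 73:1175–1204, 2005.
2. F. Balabdaoui and J. A. Wellner. Chernoff's density is log-concave. *Bernoulli*, 20:231–244, 2014.
3. M. Banerjee and I. W. McKeague. Confidence sets for split points in decision trees. *Ann. Statist.*, 35:543–574, 2007.
4. M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.
5. C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70:1–13, 1985.
6. L. Breiman. Bagging predictors. *Mach. Learn.*, 24:123–140, 1996.
7. L. Breiman. Random forests. *Mach. Learn.*, 45:5–32, 2001.
8. L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
9. A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.*, 32:1145–1165, 2019.
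10. P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 30:927–961, 2002.
11. A. Buja and W. Stuetzle. Observations on bagging. *Statist. Sinica*, 16:323–351, 2006.
12. J. H. Friedman and P. Hall. On bagging and nonlinear estimation. *J. Statist. Plann. Inference*, 137:669–683, 2007.
13. R. Genuer and J.-M. Poggi. Arbres CART et forêts aléatoires, importance et sélection de variables. arXiv:1610.08203, 2016.
14. P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields*, 81:79–109, 1989.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
16. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.
17. M. R. Kosorok. Bootstrapping the Grenander estimator. *IMS Collections*, 1:282–292, 2008.
18. C. Léger and B. MacGibbon. On the bootstrap in cube root asymptotics. *Canad. J. Statist.*, 34:29–44, 2006.
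19. C. Revelas, O. Boldea, and B. J. M. Werker. When does subagging work? arXiv:2404.01832, 2024.
20. E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Ann. Statist.*, 43:1716–1741, 2015.
21. B. Sen, M. Banerjee, and M. Woodroofe. Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.*, 38:1953–1977, 2010.
22. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
23. S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.*, 113:1228–1242, 2018.
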